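# Network and Community Inference From a Bounded Number of Observed Nodes: Identifiability and Sample Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how much of a graph is determined by filtered graph signals recorded on a few of its nodes, and shows that typically all of it is. The graph has $N$ nodes and independent unweighted edges with probabilities between $d/N$ and $1-d/N$, where $d\ge C\log N$. If the shift operator is the adjacency matrix and $d\ge N^\delta$, the covariance on any prescribed $n$ nodes determines every hidden node and every edge with probability $0.99$, for an $n$ that depends only on $\delta$. For all admissible $d$, and also for the Laplacian shift, $O(\log N)$ random nodes suffice. The results cover known analytic filters at all but countably many scales, and the heat kernel with unknown rational parameters. The communities of the complete graph are therefore identifiable without side information. We also find the statistical cost: for block models, generic filters and bounded $n$, the logarithm of the number of signals needed to recover the graph is of the order of its entropy. The main step is to prove that the walks from a few nodes of a random graph generate the lattice $\mathbb Z^N$.**

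***Index Terms*—Community detection, graph signal processing, hidden nodes, identifiability, controllability.**

## I. Introduction

Measurements on a large network usually cover a small part of it. The unmeasured nodes still influence the measured ones, so the data depend on the entire graph. A basic question is how much of the graph can be read back from them.

Wai, Eldar, Ozdaglar and Scaglione [1] studied this question for communities, extending blind community detection [2], [3] to hidden nodes. Their first task is to partition the observed nodes as the complete graph would. Their second is to partition the complete graph, given the edges between observed and hidden nodes. Their spectral methods solve both approximately when the filter is strongly low-pass. The error bounds do not vanish as the number of signals grows. This leaves open whether the residual error, and the need for side information, belong to the methods or to the problem.

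Work on graph learning suggests that much is lost. The methods in [4], [5] need the hidden nodes to be few, and [6] recovers the edges among the observed nodes. Hidden nodes can be reconstructed on graphs of large girth under correlation decay [7], or under a geometric condition on the observed set [8]. For random graphs of bounded average degree, [9] reconstructs the topology from delays among about $N^{11/12}$ nodes, and shows that about $\sqrt N$ nodes are necessary with such data. There is also an algebraic obstruction: every orthogonal change of the hidden coordinates leaves the observed covariance unchanged.

We show that this continuum of equivalent models typically contains only one unweighted graph. Our contributions concern two tasks.

- *(Identification)* The covariance on very few nodes determines the whole graph, including its number of nodes. For the adjacency shift and polynomial degrees, a bounded number of nodes is enough, and they may all lie in one community. At logarithmic degrees, or for the Laplacian shift, $O(\log N)$ nodes are enough.
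- *(Estimation)* We bound the number of signals needed to recover the graph. For a bounded number of observed nodes, the upper and lower bounds agree up to a constant in the exponent. The number is exponential, so these are results on fundamental limits and do not replace the practical methods of [1].

Our approach is related to spectral characterizations of graphs. Wang and Xu [10] and Wang [11] used the arithmetic of a walk matrix to force an orthogonal similarity to be a permutation; see also [12]. Proposition 1 is a version of their idea. The difficulty is to show that a random graph meets such an arithmetic condition. Controllability over the reals is typical for dense random graphs [13], and [14] treats walk matrices of directed graphs at a fixed prime. We need undirected graphs and all primes at once. Theorem 1 supplies this and is, to our knowledge, new. Its proof uses the corank walk of Costello, Tao and Vu [15], the watch list of primes from [16], [17], and the Fourier method of Halász [18]. The conjecture that the spectrum alone determines almost every graph [19] is neither used nor settled here.

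Section II gives the model, Section III treats identification, and Section IV treats estimation. Proofs are in the appendices.

We write $e_i$ for a standard basis vector and $[M]_{\mathsf{o,o}}$ for the block of $M$ on the observed nodes. Over any field, $b\perp\mathcal K$ means $b^\top v=0$ for all $v\in\mathcal K$. The support of a subspace is the union of the supports of its vectors. Constants $c,C$ are positive and absolute unless stated otherwise, and $N$ is sufficiently large.

## II. Signal and Graph Model

### A. Graph and Communities

Let $G$ be a simple undirected graph on $V=\{1,\dots,N\}$, with adjacency matrix $A$ and Laplacian $L=\mathrm{Diag}(A\mathbf 1)-A$.

**Assumption 1:** *The edges are independent, with probabilities $p\le p_{ij}\le1-p$, and $d:=pN\ge C_0\log N$ for a large absolute constant $C_0$.*

Given the labels, this covers stochastic block models with any number and sizes of blocks, provided their edge probabilities lie in the stated range. It also covers an arbitrary fixed graph in which each pair is flipped with probability $p$. We set

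$$D:=\frac{\log N}{\log(d/\log N)}>1. \tag{1}$$

Thus $D=O(\log N)$ always, and $D\le2/\delta$ when $d\ge N^\delta$.

As in [1], the communities $\mathcal C_1^\star,\dots,\mathcal C_K^\star$ are those found by spectral clustering on the complete graph. Any other definition that is invariant under relabeling would serve equally well.

### B. Graph Signals

The shift operator $S$ is either $A$ or $L$. The signals are independent copies of

$$y=\mathcal H(S)x+w,\qquad x\sim\mathcal N(0,I),\quad w\sim\mathcal N(0,\sigma^2I), \tag{2}$$

with $x$ and $w$ independent. We consider two kinds of filters.

*Case 1. Known analytic filter.* Here $\mathcal H(S)=h(\alpha S)$, with $h,\alpha,\sigma$ known. The function $h$ is real analytic on an open interval containing $0$ and the spectrum of $\alpha S$. All Taylor coefficients of $h^2$ at $0$ are nonzero. Examples are $e^{\alpha A}$, $(I-\alpha A)^{-1}$, $e^{-\alpha L}$ and $(I+\alpha L)^{-1/2}$. The scale $\alpha$ lies outside a countable exceptional set, given by Proposition 2.

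*Case 2. Unknown heat kernel.* Here $\mathcal H(L)=\sqrt\gamma\,e^{-\tau L}$. The parameters $\gamma>0$, $\tau>0$ and $\sigma^2\ge0$ are unknown algebraic numbers, for instance rationals.

### C. Hidden Nodes and Inference Problems

Signals are recorded on a set $V_{\mathsf{obs}}$ of $n\ge2$ nodes. Their covariance is

$$C_{\mathsf{obs}}(G)=[\mathcal H(S)^2]_{\mathsf{o,o}}+\sigma^2I. \tag{3}$$

Write $G'\simeq G$ if some isomorphism between the two graphs fixes every observed node. The data do not involve the names of hidden nodes, so recovery up to $\simeq$ is the most one can ask. *Identification* means recovering $G$ in this sense from $C_{\mathsf{obs}}$. *Estimation* means doing so from $m$ signals.

## III. Identification of the Hidden Network

### A. Identification Method

We pass from the covariance to the moments

$$\Gamma_j:=[S^j]_{\mathsf{o,o}},\qquad j\ge0,$$

and from the moments to the graph. The moments are the inner products of the vectors $S^je_u$, $u\in V_{\mathsf{obs}}$, so they determine these vectors up to an orthogonal map. The following property removes that ambiguity.

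**Definition 1:** *The set $V_{\mathsf{obs}}$ is* generating *if every vector of $\mathbb Z^N$ is an integer combination of the vectors $S^je_u$, with $j\ge0$ and $u\in V_{\mathsf{obs}}$.*

By the Cayley–Hamilton theorem, powers $j<N$ suffice. The only unit vectors in $\mathbb Z^N$ are $\pm e_i$, so the nodes appear as the shortest vectors of a known lattice. This gives Algorithm 1.

> **Algorithm 1: Network and Community Identification**
>
> 1. **Input:** the moments $\Gamma_j$. Let $N$ be the rank of the block matrix $(\Gamma_{i+j})_{i,j\ge0}$.
> 2. Find vectors $z_{u,j}\in\mathbb R^N$, $0\le j\le N$, with $\langle z_{u,i},z_{v,j}\rangle=[\Gamma_{i+j}]_{uv}$. Let $Z$ be the linear map with $Zz_{u,j}=z_{u,j+1}$ for $j<N$.
> 3. List the unit vectors $\pm f_1,\dots,\pm f_N$ of the lattice that the $z_{u,j}$ generate.
> 4. Join $i\ne i'$ when $\langle f_i,Zf_{i'}\rangle\ne0$. Identify the observed node $u$ with the index $i$ for which $f_i=\pm z_{u,0}$.
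> 5. **Output:** this graph and its communities.

### B. Performance Analysis

The first two results are deterministic. In both, $G'$ is a connected graph of any size whose node set contains $V_{\mathsf{obs}}$, and primes mark its quantities.

**Proposition 1:** *If $V_{\mathsf{obs}}$ is generating for $G$ and $\Gamma'_j=\Gamma_j$ for $0\le j\le2N$, then $G'\simeq G$.*

**Proposition 2:** *Let $G$ be connected. The equality $C_{\mathsf{obs}}(G')=C_{\mathsf{obs}}(G)$ implies $\Gamma_j'=\Gamma_j$ for all $j$ in each of the following situations:*

1. *Case 1, for all $\alpha$ outside a countable set depending only on $h$;*
2. *Case 2, even if $G'$ has its own algebraic parameters.*

Both are proved in Appendix A. Our main technical result is that very small sets are generating.

**Theorem 1:** *There are absolute constants $C_1,c$ such that the following hold under Assumption 1.*

*(a) Let $S=A$, and let $V_{\mathsf{obs}}$ be any fixed set of $n\ge C_1D$ nodes. With probability at least*

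$$1-2^{-cn/D}-N^{-1},$$

*the graph is connected and $V_{\mathsf{obs}}$ is generating.*

*(b) Let $S=L$, and let $V_{\mathsf{obs}}$ be a uniformly random set of $n\ge C_1\log N$ nodes, independent of $G$. The same conclusion holds with probability at least $1-N^{-1}$.*

Appendices B and C contain the proof. A set fails to generate only if some eigenvector of $S$, over some finite field, vanishes on it. We show that eigenspaces over all fields have small dimension and large support. Although there are infinitely many fields, only polynomially many eigenvalues need attention at each stage of the argument.

Combining the three results gives the identifiability theorem.

**Theorem 2:** *In either setting of Theorem 1, the following holds with the probability stated there. For every filter in Case 1 or Case 2 that uses the shift $S$, every connected graph $G'$ with $C_{\mathsf{obs}}(G')=C_{\mathsf{obs}}(G)$ satisfies $G'\simeq G$.*

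When $d\ge N^\delta$ and $S=A$, a failure probability of $\varepsilon+N^{-1}$ thus requires only $O(\delta^{-1}\log(2/\varepsilon))$ observed nodes.

**Corollary 1:** *On the event of Theorem 2, $C_{\mathsf{obs}}$ determines the sets $V_{\mathsf{obs}}\cap\mathcal C_k^\star$ exactly, apart from ties in their definition. It also determines the communities of the complete graph up to the names of the hidden nodes.*

Neither a low-pass ratio nor a modularity condition enters. In a block model with independent, identically distributed labels, naming the recovered hidden nodes at random preserves the joint law of the graph and the labels. Every recovery guarantee for the fully observed model [20] therefore carries over, at the cost of the failure probability in Theorem 1.

Theorem 1 also applies to time series. For a stationary process $x_{k+1}=\alpha Ax_k+w_k$ with standard white noise and known $\alpha\neq0$, the lagged covariances satisfy $R_j-R_{j+2}=\alpha^jA^j$. Their observed blocks give the moments directly, with no exceptional scales.

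## IV. Estimation From Finitely Many Signals

### A. Estimation Method

Let $\mathcal G$ be a family of connected candidate graphs on $V$. We take the filter and a fixed $\sigma\in(0,1]$ to be known.

> **Algorithm 2: Covariance Matching**
>
> 1. **Input:** $m$ partially observed signals and the family $\mathcal G$.
> 2. Form the sample covariance $\widehat C_{\mathsf{obs}}$.
> 3. Choose $\widehat G\in\mathcal G$ to minimize the largest absolute entry of $\widehat C_{\mathsf{obs}}-C_{\mathsf{obs}}(\widehat G)$.
> 4. **Output:** $\widehat G$ and its communities.

### B. Performance Analysis

To make genericity quantitative, take any nominal response $h_0:\mathbb R\to[-1,1]$ and any $\epsilon\in[e^{-N},1]$. Let $\mathcal H(S)=h(S)$, where

$$h(x)=h_0(x)+\sum_{t=0}^N\xi_t\Big(\frac{x}{4N}\Big)^t \tag{4}$$

and the $\xi_t$ are independent and uniform on $[-\epsilon,\epsilon]$. On the spectrum of any graph on $V$ we have $|h-h_0|\le2\epsilon$.

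**Theorem 3:**

*(a) Suppose $G\in\mathcal G$ and $V_{\mathsf{obs}}$ is generating for $G$. If*

$$\log m\ge C\,(\log|\mathcal G|+N\log N),$$

*then Algorithm 2 returns $\widehat G\simeq G$ with probability at least $1-N^{-1}$ over (4) and the signals.*

*(b) Suppose Assumption 1 holds and $p_{ij}\le\Lambda p\le1/2$ for a constant $\Lambda$. Let the response satisfy $|h|\le3$ on $[-2N,2N]$, and let $h$ and $V_{\mathsf{obs}}$ be independent of $G$. There is $c_\Lambda>0$ such that, if*

$$n^2\log(mN)\le c_\Lambda\,Nd\log(N/d),$$

*then every estimator returns a graph isomorphic to $G$ with probability $o(1)$.*

The proof is in Appendix D. Part (b) is a counting argument of the kind used in [9].

For the models in (b), let $\mathcal G$ consist of the connected graphs with at most $\Lambda Nd$ edges. It contains $G$ with probability $1-o(1)$, and $\log|\mathcal G|=O(Nd\log(N/d))$. Take $S=A$, $d\ge N^\delta$, and $n$ a sufficiently large constant. By Theorems 1 and 3, the least number $m^\star$ of signals giving success probability $0.99$ under (4) satisfies

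$$\log m^\star=\Theta\big(Nd\log(N/d)\big). \tag{5}$$

This is the order of the entropy of $G$. For either shift and every admissible $d$, with $\lceil C_1\log N\rceil$ random observed nodes, the two bounds on $\log m^\star$ agree up to a factor $O(\log^2N)$.

## V. Conclusion

The covariance of graph signals on a bounded or logarithmic number of nodes typically determines the entire graph, and with it the communities. The cost of hiding nodes lies in the precision required, which (5) quantifies. The proofs use an integer shift, white excitation, and a filter that is known or lies in a countable family. They do not cover the normalized shifts or low-rank excitations of [1]. Also open are the least sufficient $n$ and the exact trade-off between $n$ and $m$ when $n$ grows polynomially.

## Appendix A: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\chi$ be the characteristic polynomial of $S$. For observed $u$, the hypothesis gives $\|\chi(S')e_u\|^2=\|\chi(S)e_u\|^2=0$. Both moment sequences therefore obey the same recurrence, and they agree for all $j$.

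The families $(S^je_u)$ and $(S'^je_u)$ have the same Gram matrix, and the first spans $\mathbb R^N$. Hence there is a linear isometry $Q:\mathbb R^N\to\mathbb R^{N'}$ with $QS^je_u=S'^je_u$. It satisfies $QS=S'Q$.

Since $V_{\mathsf{obs}}$ is generating, $Q$ maps integer vectors to integer vectors. So $Qe_i=\pm e_{\pi(i)}$ for an injection $\pi$ that fixes $V_{\mathsf{obs}}$. It follows that $|S'_{\pi(i)\pi(j)}|=|S_{ij}|$. Moreover $S'e_{\pi(i)}=\pm QSe_i$ is supported on $\pi(V)$, so no edge leaves $\pi(V)$. As $G'$ is connected, $\pi$ is an isomorphism. ∎

*Proof of Proposition 2.* In Case 1, fix two graphs whose moments differ at some entry $(u,v)$. The function

$$\alpha\mapsto[h^2(\alpha S)]_{uv}-[h^2(\alpha S')]_{uv}$$

is analytic on the interval of admissible $\alpha$ and has a nonzero Taylor coefficient at $0$. It therefore has countably many zeros. Take the union of these zeros over the countably many pairs of graphs and observed sets, and over both shifts.

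In Case 2 we use the Lindemann–Weierstrass theorem [21, Th. 1.4]: the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. The eigenvalues of $L$ and the entries of its spectral projectors $P_\theta$ are algebraic. Set $P_\theta=0$ when $\theta$ is not an eigenvalue. Comparing the coefficients of $e^{-2a}$ in the two covariances gives, for every algebraic $a$,

$$\gamma[P_{a/\tau}]_{\mathsf{o,o}}+\mathbb 1_{a=0}\,\sigma^2I=\gamma'[P'_{a/\tau'}]_{\mathsf{o,o}}+\mathbb 1_{a=0}\,\sigma'^2I.$$

Both graphs are connected, so $P_0$ and $P_0'$ have constant entries. Since $n\ge2$, the equation at $a=0$ forces $\sigma^2=\sigma'^2$. Multiplying by $a^j$ and summing now gives $\gamma\tau^j\Gamma_j=\gamma'\tau'^j\Gamma_j'$ for all $j\ge 0$. The case $j=0$ gives $\gamma=\gamma'$. Every Laplacian satisfies $[L^2]_{uu}-L_{uu}^2=L_{uu}$, so the cases $j=1,2$ give $\tau=\tau'$. ∎

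## Appendix B: Proof of Theorem 1(a)

The graph contains an Erdős–Rényi graph with edge probability $p$, so it is connected with probability at least $1-N^{-2}$. It remains to prove generation.

### A. Eigenvalues Over All Fields

A *mode* is a pair $\mathfrak m=(\mathbb F,\theta)$ of one of two types.

- A *real* mode has $\mathbb F=\mathbb R$ and $\theta\in\mathbb R$.
- A *finite* mode has $\mathbb F=\mathbb F_\ell[x]/(\phi)$, with $\ell$ prime and $\phi$ monic irreducible, and $\theta$ is the class of $x$.

Its *size* is $|\mathfrak m|=|\mathbb F|$. At most $q$ modes have a given finite size $q$. For an integer matrix $M$, the *eigenspace* of $\mathfrak m$ is $\ker_{\mathbb F}(M-\theta I)$, and its dimension is the *multiplicity*. An integer matrix $B$ *misses* $\mathfrak m$ if the eigenspace contains some $v\ne0$ with $B^\top v=0$.

**Lemma 1:** *Let $M$ be a symmetric integer matrix of order $t\le N$ with absolute row sums at most $2N$. Let $B$ have $t$ rows and entries in $\{0,\dots,N\}$.*

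1. *If $B$ misses no finite mode, the columns of the matrices $M^jB$ generate $\mathbb Z^t$.*
2. *If $B$ misses no real mode, it misses at most $N^4$ modes.*
3. *If all real modes have multiplicity at most $k$, then at most $N^4$ modes have multiplicity above $k$.*

*Proof.* Let $R=[B,MB,\dots,M^{t-1}B]$. Over $\mathbb R$ or $\mathbb F_\ell$, the kernel of $R^\top$ is $M$-invariant. If it is nonzero, an eigenvalue of $M$ on it gives a missed mode. Conversely, a missed mode gives a kernel vector over an extension field. So $R$ has rank $t$ in a given characteristic exactly when no mode of that characteristic is missed.

Under the hypothesis of 1), the cokernel of $R$ over $\mathbb Z$ has no quotient of prime order. It is therefore trivial.

Under that of 2), $R$ has a nonzero $t\times t$ minor. Its absolute value is at most $N!\,(2N)^{N^2}\le2^{N^3}$. The characteristic of a missed mode divides this minor, which leaves at most $N^3$ primes. Each has at most $N$ modes of positive multiplicity.

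For 3), diagonalizing $M$ shows that some real $B$ with $k$ columns gives $R$ full rank. Some minor of $R$ is then a nonzero polynomial of degree at most $N$ in the entries of $B$. It is nonzero at a point with entries in $\{0,\dots,N\}$. This $B$ misses every mode of multiplicity above $k$, so 2) applies. ∎

### B. Growth of Supports

Put $g=(d/\log N)^{1/2}=N^{1/(2D)}$, and let $\beta$ be a small absolute constant. Call a graph *expanding* if, over every field, every $v\ne0$ satisfies

$$|\operatorname{supp}v\cup\operatorname{supp}Av|>\min\{\beta N,\ g\,|\operatorname{supp}v|\}. \tag{6}$$

An eigenvector of $A$ or $L$ has $\operatorname{supp}Av\subseteq\operatorname{supp}v$. In an expanding graph its support therefore exceeds $\beta N$.

A Bernoulli variable with mean in $[p/2,1-p/2]$ is a mixture that equals a fair coin with probability $p$. We use this representation repeatedly.

**Lemma 2:** *A graph on $t\in[N/100,N]$ nodes, with independent edges of probabilities in $[p/2,1-p/2]$, is expanding with probability at least $1-N^{-10}$.*

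*Proof.* Fix $U\subseteq U'$ with $|U|=s\le\beta N$ and $|U'|=s':=\lfloor\min\{\beta N,gs\}\rfloor$. The rows of $A$ outside $U'$, restricted to $U$, are independent. Divide them into two batches of at least $N/400$ rows.

Say that a batch *fails* in a characteristic if the common kernel of its rows has support $U$. If $v$ has support $U$ and $\operatorname{supp}Av\subseteq U'$, both batches fail in the characteristic of $v$. Every violation of (6) arises in this way.

Fix a characteristic, work over an algebraically closed field, and expose a batch row by row. While the current kernel has support $U$, it contains a vector with support $U$. The next row is not orthogonal to that vector with probability at least

$$\tfrac12\big(1-(1-p)^s\big)\ge\tfrac14\min\{1,sp\},$$

since a single fair coin in $U$ gives probability at least $1/2$. Each such row lowers the dimension, so failure requires fewer than $s$ of them.

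Put $\mu=\min\{N,sd\}$. The comparison binomial variable has mean at least $\mu/1600$, which is at least $2s$ for small $\beta$. By Chernoff's bound, the batch fails with probability at most $e^{-c_1\mu}$, where $c_1=1/12800$.

Suppose the first batch does not fail in characteristic zero. Then its rational row space contains some $e_j$. By Cramer's rule, $\Delta e_j$ is an integer combination of its rows for some integer $0<|\Delta|\le s!$. The first batch can thus fail only at the primes dividing $\Delta$, of which there are at most $N^2$. Apply the previous bound to the independent second batch at these primes. The probability that both batches fail in some common characteristic is at most $2N^2e^{-c_1\mu}$.

For each $s$, the number of pairs $(U,U')$ is at most

$$(2eN/s')^{s'}\le\min\big\{e^{\beta N\log(2e/\beta)},\ e^{2sd/g}\big\}\le e^{c_1\mu/2},$$

provided $\beta$ is small and $C_0$ is large. Since $\mu\ge d\ge C_0\log N$, summing over $s$ proves the lemma. ∎

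### C. A Random Neighborhood Cuts an Eigenspace

Define $\rho_{\mathfrak m}=\min\{|\mathfrak m|,N\}^{-1/(8D)}$.

**Lemma 3:** *Let $A$ be the adjacency matrix of an expanding graph, and let $\mathcal K$ be a subspace of dimension $k\ge1$ of the eigenspace of $\mathfrak m$. Let $b$ have independent Bernoulli entries with means in $[p,1-p]$. Then*

$$\mathbb P(b\perp\mathcal K)\le\min\{\rho_{\mathfrak m},3/5\}.$$

*If $k\ge2$, the probability is also at most $1/3$.*

*Proof.* For a real mode, take any nonzero $v\in\mathcal K$. Its support contains at least $\beta d/2$ fair coins, except with probability $e^{-\beta d/8}$. A sum of $J$ fair coins with nonzero real coefficients has no atom above $J^{-1/2}$ [22]. The probability is therefore at most $d^{-1/8}$, which suffices because $d\ge N^{1/D}$.

Now let $|\mathfrak m|=\ell^r$. Apply the trace $\mathrm{Tr}:\mathbb F\to\mathbb F_\ell$ to each coordinate, and put $W=\mathrm{Tr}(\mathcal K)$. Since $A^i\,\mathrm{Tr}(v)=\mathrm{Tr}(\theta^iv)$, the space $W$ is $A$-invariant. The powers of $\theta$ span $\mathbb F$ and the trace form is nondegenerate. Hence the trace is injective on $\mathcal K$, which gives $\dim W=rk$, and $\mathcal K$ lies in the $\mathbb F$-span of $W$. Also, $b\perp\mathcal K$ implies $b\perp W$.

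We claim that for every set $X$ of at most $\beta N$ nodes, the restriction of $W$ to the other coordinates satisfies

$$\dim W|_{X^c}\ge\max\{k,\ r/(4D)\}. \tag{7}$$

The bound $k$ holds because no eigenvector is supported in $X$.

For the other bound, let $\nu=\lceil2D\rceil$. Suppose that $w\ne0$ and that $w,Aw,\dots,A^\nu w$ are all supported in $X$. Let $U_i$ be the union of the supports of $w,\dots,A^iw$. Over the algebraic closure, some linear combination of these vectors has support exactly $U_i$. Then (6) gives $|U_{i+1}|>g|U_i|$ for $i<\nu$, and so $|U_\nu|>g^\nu\ge N$, which is impossible. Thus $w\mapsto(w,Aw,\dots,A^\nu w)|_{X^c}$ is injective on $W$. As $\nu+1\le4D$, this proves (7).

Take a positive integer $j\le\lceil\log_2d\rceil$ with $j\le\max\{k,\lceil r/(4D)\rceil\}$. By (7), we can greedily choose $J=\lfloor\beta N/j\rfloor$ disjoint sets of $j$ coordinates, on each of which $W$ projects onto $\mathbb F_\ell^j$.

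Let $w$ be uniform in $W$, and let $\|x\|$ denote the distance to the nearest integer. For each coordinate, $|\mathbb Ee^{2\pi\mathrm ib_ix}|\le e^{-4p\|x\|^2}$. Fourier inversion, followed by Hölder's inequality over the $J$ sets, gives

$$
\begin{aligned}
\mathbb P(b\perp W)&\le\mathbb E_w\exp\Big(-4p\sum_i\|w_i/\ell\|^2\Big)
\le\Big(\frac1\ell\sum_{a\in\mathbb F_\ell}e^{-4pJ\|a/\ell\|^2}\Big)^j\\
&\le\big(\ell^{-1}+(pJ)^{-1/2}\big)^j\le\big(\ell^{-1}+d^{-1/3}\big)^j.
\end{aligned}
$$

The choices $j=1$ and $j=2$ give the bounds $3/5$ and $1/3$. If $\ell\ge d^{1/4}$, then $j=1$ gives $d^{-1/8}\le\rho_{\mathfrak m}$. Otherwise the base is at most $\ell^{-1/2}$, and the largest allowed $j$ gives

$$\max\{\ell^{-r/(8D)},d^{-1/2}\}\le\rho_{\mathfrak m}.\qquad∎$$

### D. Multiplicities Along a Matrix Process

Let $M_0,\dots,M_T$, with $T\le30N$, be matrices as in Lemma 1, of deterministic orders and adapted to a filtration $(\mathcal F_t)$. Suppose that some deterministic time $T_1$ satisfies

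$$T_1\ge\max\{7\,\mathrm{order}(M_0),N/20\},\qquad T-T_1\ge\max\{7\,\mathrm{order}(M_{T_1}),N/20\}. \tag{8}$$

Let $\mathcal E_t\in\mathcal F_t$ be events and $\mathcal E=\bigcap_t\mathcal E_t$. Write $k_t$ for the multiplicity of a given mode in $M_t$. For an integer $a\ge1$ and $0<\rho\le1/3$, say that the mode has *drift* $(a,\rho)$ if $k_{t+1}\le k_t+1$ always, and

$$\mathbb P(k_{t+1}\ge k_t\mid\mathcal F_t)\le\rho\quad\text{on }\mathcal E_t\cap\{k_t\ge a\}.$$

**Lemma 4:** *Let $z\ge1$ be an integer.*

1. *A fixed mode with drift $(a,\rho)$ satisfies $\mathbb P(\mathcal E,\ k_T\ge a+z)\le20\rho^{z/4}+e^{-cN}$.*
2. *Let $\mathcal M$ be a family that contains all real modes and whose members all have drift $(a,\rho)$. If $\rho^{z/4}\le N^{-8}$, the probability that $\mathcal E$ holds and some mode of $\mathcal M$ has $k_T\ge a+2z$ is at most $N^{-2}$.*

*Proof.* With $x=\rho^{-1/4}$, we have $\rho x+(1-\rho)/x\le0.95$. Thus $x^{k_t}0.95^{-t}$, set to zero after the first failure of $\mathcal E_t\cap\{k_t\ge a\}$, is a supermartingale. For $s\le t$ and any integer $y$, it follows that

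$$\mathbb P\big(\mathcal E,\ \min_{s\le u\le t}k_u\ge a,\ k_t\ge k_s+y\ \big|\ \mathcal F_s\big)\le\rho^{y/4}\,0.95^{t-s}. \tag{9}$$

The same bound holds with $1/3$ in place of $\rho$.

Suppose $k_t\ge a'+z$ for a level $a'\ge a$. We consider either $s_0=0$ and $t\ge T_1$, or $s_0=T_1$ and $t=T$. Let $s\ge s_0$ be the least time such that $k_u\ge a'$ throughout $[s,t]$.

- If $s>s_0$, then $k_s=a'$. Use (9) with $y=z$.
- If $s=s_0$, use (9) with $\rho=1/3$ and $y=-\mathrm{order}(M_{s_0})$. By (8), the bound is at most $(3^{1/28}\cdot0.95)^{t-s_0}\le e^{-cN}$.

The sum over $s$ is at most $20\rho^{z/4}+e^{-cN}$. This proves 1).

For 2), note that the mode belongs to the $\mathcal F_s$-measurable list of modes with multiplicity at least $a'$ in $M_s$. The union bound in (9) is needed only over this list.

First consider real modes, with $a'=a$ and $s_0=0$. Each list has at most $N$ members. On $\mathcal E$, outside an event of probability $O(N^{-6})$, all real multiplicities are therefore below $a+z$ at all times in $[T_1,T]$.

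Next take $a'=a+z$, $s_0=T_1$ and $t=T$. On the $\mathcal F_s$-measurable event that the real multiplicities of $M_s$ are below $a+z$, the list has at most $N^4$ members by Lemma 1. This adds a failure probability of $O(N^{-4})$. ∎

### E. Completion of the Proof

A superset of a generating set is generating. We may therefore assume $n\le N/10$, since $2^{-cn/D}\le N^{-2}$ at $n=\lfloor N/10\rfloor$.

Let $A_{\mathsf{h,h}}$ and $A_{\mathsf{h,o}}$ be the hidden–hidden and hidden–observed blocks. An eigenvector of $A$ that vanishes on $V_{\mathsf{obs}}$ is an eigenvector $v$ of $A_{\mathsf{h,h}}$ with $A_{\mathsf{h,o}}^\top v=0$. By Lemma 1, it suffices to show that $A_{\mathsf{h,o}}$ misses no mode of $A_{\mathsf{h,h}}$.

*Multiplicities.* Let $M_t$ be the adjacency matrix of the first $\lceil N/100\rceil+t$ hidden nodes, ending at $M_T=A_{\mathsf{h,h}}$. Condition (8) holds with $T_1=\lceil0.09N\rceil$. Let $\mathcal E_t$ be the event that this graph is expanding. By Lemma 2, $\mathbb P(\mathcal E)\ge1-N^{-9}$.

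Adding a node raises a multiplicity by at most one. Suppose its neighborhood vector $b$ is not orthogonal to the current eigenspace $\mathcal K$. A new eigenvector $(v,v_0)$ satisfies

$$(M_t-\theta I)v+v_0b=0,\qquad b^\top v=\theta v_0.$$

Pairing the first equation with $\mathcal K$ gives $v_0=0$. Then $v\in\mathcal K$ and $b^\top v=0$, so the multiplicity drops by one. By Lemma 3, every mode has drift $(2,\min\{\rho_{\mathfrak m},1/3\})$.

Put $z=\lfloor n/200\rfloor$ and $n'=\lfloor n/2\rfloor$. Apply part 2) of Lemma 4 to the modes of size above $N$, including the real ones. Its hypothesis holds when $C_1$ is large. Apply part 1) to each remaining mode. Then $\mathcal E$ holds and all multiplicities of $A_{\mathsf{h,h}}$ are below $2+2z\le n'/20$, except with probability

$$20\sum_{q\ge2}q^{\,1-z/(32D)}+O(N^{-2}). \tag{10}$$

*Observed columns.* Condition on such an $A_{\mathsf{h,h}}$, and take two disjoint batches of $n'$ columns of $A_{\mathsf{h,o}}$. Fix a mode of multiplicity $k$. Expose a batch while tracking the part of the eigenspace orthogonal to the columns seen so far. If the batch misses the mode, at least $n'-k$ of its columns are orthogonal to the current nonzero subspace. By Lemma 3, this has probability at most

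$$\binom{n'}k\min\{\rho_{\mathfrak m},3/5\}^{n'-k}\le e^{0.2n'}(3/5)^{0.45n'}\rho_{\mathfrak m}^{n'/2}\le\rho_{\mathfrak m}^{n'/2}.$$

Apply this to the first batch and the at most $N$ real eigenvalues. If none is missed, Lemma 1 leaves at most $N^4$ missed modes, and these are independent of the second batch. The probability that some mode survives both batches is thus at most

$$(N+N^4)\,N^{-n'/(16D)}+\sum_{q\ge2}q^{\,1-n'/(16D)}. \tag{11}$$

For $n\ge C_1D$, the sum of (10) and (11) is at most $2^{-cn/D}+O(N^{-2})$. ∎

## Appendix C: Proof of Theorem 1(b)

Adding a node changes many diagonal entries of $L$, so we change one edge at a time. This requires a stronger bound on supports. Put $k_1=\lceil20\log_2N\rceil$.

**Lemma 5:** *In the setting of Lemma 2 with $t=N$, the following holds with probability at least $1-2N^{-10}$. The graph is expanding, and for every mode, every subspace of the eigenspace of $L$ with dimension at least $k_1$ has support larger than $0.45N$.*

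*Proof.* Let $X$ contain each node independently with probability $p$. Call a subspace $\mathcal K$ *spread* if

$$\mathbb P_X(\dim\mathcal K|_X<k_1)\le N^{-20}.$$

Any space containing a spread space is spread.

A random row of $A$ is orthogonal to a fixed spread space, supported off the diagonal position, with probability at most $2N^{-20}$. To see this, let $X$ be the set of its fair coins. If $\dim\mathcal K|_X\ge k_1$, orthogonality determines $k_1$ of these coins from the other entries.

Fix a field and a set $U$ with $|U|\le0.45N$, and expose the rows of $A_{U^c,U}$. If the final kernel is spread, so is every intermediate kernel. At most $|U|$ rows lower the dimension, so at least $N/10$ rows are orthogonal to the current kernel. The probability of this is at most

$$2^N(2N^{-20})^{N/10}\le4^NN^{-2N}.$$

Whether this kernel is spread depends only on the ranks of submatrices of $A$. All minors are at most $N!$ in absolute value, so characteristics above $N!$ behave like characteristic zero. A union bound over $U$ and at most $N!$ characteristics shows that, except with probability $8^NN^{-N}$, none of these kernels is spread.

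Now suppose the graph is expanding, and let $\mathcal K$ be a subspace of an eigenspace with $\dim\mathcal K\ge k_1$. The set $X$ can be coupled to contain a Poisson$(d)$ number of independent uniform nodes. While the restriction of $\mathcal K$ to the nodes drawn so far has dimension below $k_1$, some nonzero vector of $\mathcal K$ vanishes on them. The next node then raises the dimension with probability at least $\beta$. For large $C_0$, Chernoff's bound shows that $\mathcal K$ is spread. If $U$ is its support, then $\mathcal K\subseteq\ker A_{U^c,U}$, and therefore $|U|>0.45N$. ∎

*A process ending at $G$.* Draw $T\sim\mathrm{Poisson}(20N)$ independent uniform pairs of distinct nodes. Each pair is drawn an odd number of times with the same probability $\omega\le41/N\le p/2$, independently of the other pairs. Let $G_0$ be an independent graph with independent edges of probabilities

$$\frac{p_{ij}-\omega}{1-2\omega}\in[p/2,1-p/2].$$

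Obtain $G_t$ by flipping the first $t$ pairs. Then $G_T$ has the law of $G$.

Condition on a value $T\in[14N,30N]$; the other values have total probability $e^{-cN}$. Let $M_t$ be the Laplacian of $G_t$, and take $T_1=7N$. Let $\mathcal E_t$ be the conclusion of Lemma 5 for $G_t$. Given the flips, each $G_t$ satisfies the hypothesis of that lemma. Hence $\mathbb P(\mathcal E)\ge1-O(N^{-9})$.

*Drift.* A flip replaces $M_t$ by $M_t\pm bb^\top$, where $b=e_i-e_j$. It raises a multiplicity by at most one. If $b$ is not orthogonal to the eigenspace $\mathcal K$, pairing the new eigenvector equation with $\mathcal K$ shows that the new eigenspace is $\mathcal K\cap b^\perp$. The multiplicity then drops by one.

Call two nodes equivalent if every vector of $\mathcal K$ takes equal values on them. Then $b\perp\mathcal K$ exactly when $i$ and $j$ are equivalent. Suppose $\mathcal E_t$ holds and $\dim\mathcal K\ge k_1+50$. Vanishing on the 50 largest classes imposes at most 50 linear conditions. By Lemma 5, these classes together hold fewer than $0.55N$ nodes, and so every other class has at most $0.011N$ nodes. Thus

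$$\mathbb P(b\perp\mathcal K)\le0.55^2+0.011<1/3.$$

Every mode therefore has drift $(k_1+50,1/3)$. Apply Lemma 4 with $z=\lceil32\log N\rceil$. With probability $1-O(N^{-2})$, the graph $G$ is expanding and all multiplicities of $L$ are at most $C\log N$.

*Observed nodes.* Expose the observed nodes in random order. For a fixed mode, track the eigenvectors that vanish on the nodes seen so far. While this space is nonzero, the next node lowers its dimension with probability at least $\beta$. For large $C_1$, it survives a further $\lfloor n/2\rfloor$ nodes with probability at most $N^{-7}$.

Use the first half of the nodes for the at most $N$ real eigenvalues. Use the second half for the at most $N^4$ modes that Lemma 1 then leaves. With probability $1-O(N^{-2})$ no mode is missed, and Lemma 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

*(a)* Fix $G'\in\mathcal G$ with $G'\not\simeq G$. By Proposition 1, $[\Gamma_j-\Gamma'_j]_{uv}$ is a nonzero integer for some $u,v$ and some $j\le2N$. The difference $\Delta(\xi)=[C_{\mathsf{obs}}(G)-C_{\mathsf{obs}}(G')]_{uv}$ is a polynomial of degree at most two in $\xi$, with quadratic part

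$$q(\xi)=\sum_{a,b=0}^N\xi_a\xi_b\,(4N)^{-a-b}\,[\Gamma_{a+b}-\Gamma'_{a+b}]_{uv}.$$

Choose $a,b\le N$ with $a+b=j$. Then $|q(e_a+e_b)-q(e_a-e_b)|\ge4(4N)^{-2N}$. So some unit vector in the span of $e_a,e_b$ has $|q|\ge\kappa:=\frac12(4N)^{-2N}$.

On each line in that direction, the set where $|\Delta|\le\eta$ has length at most $4\sqrt{\eta/\kappa}$. Fixing the other coordinates and integrating over these lines gives

$$\mathbb P(|\Delta|\le\eta)\le C\epsilon^{-1}\sqrt{\eta/\kappa}.$$

We can thus choose $\eta$, with $\log(1/\eta)=O(\log|\mathcal G|+N\log N)$, so that with probability at least $1-1/(2N)$ every such $G'$ differs from $G$ by more than $\eta$ in some covariance entry.

The entries of $C_{\mathsf{obs}}$ are at most $10$ in absolute value, so each entry of $\widehat C_{\mathsf{obs}}$ has variance at most $200/m$. By Chebyshev's inequality, all errors are below $\eta/2$ except with probability $800n^2/(m\eta^2)\le1/(2N)$. Algorithm 2 then returns $\widehat G\simeq G$.

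*(b)* Condition on $h$ and $V_{\mathsf{obs}}$. Round the entries of $C_{\mathsf{obs}}$ to multiples of $1/(mN^2)$, obtaining $\widetilde C$. Since $C_{\mathsf{obs}}\succeq\sigma^2I$, the Kullback–Leibler divergence between the two laws of $m$ samples is

$$O\big(m\sigma^{-4}\|C_{\mathsf{obs}}-\widetilde C\|_{\mathrm F}^2\big)=o(1),$$

uniformly in $G$. By Pinsker's inequality, we may assume that the samples have covariance $\widetilde C$. This matrix takes at most $(mN)^{3n^2}$ values.

With probability $1-o(1)$, the graph has at least $Nd/3$ edges. Any isomorphism class of such graphs has probability at most $N!\,(\Lambda p)^{Nd/3}$. Given $\widetilde C$, the estimator's output is independent of $G$. Summing over the values of $\widetilde C$ bounds the success probability by

$$o(1)+(mN)^{3n^2}\,N!\,(\Lambda p)^{Nd/3}.$$

Since $\Lambda p\le1/2$, we have $\log(1/(\Lambda p))\ge c'_\Lambda\log(N/d)$ for some $c'_\Lambda>0$. Also $\log N!=o(Nd\log(N/d))$. The bound therefore tends to zero when $c_\Lambda$ is small. ∎
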